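# Minimum cuts and population tails for queues on a dynamically evolving graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stationary number of clients in a network of infinite-server queues whose links fail and are repaired independently, with blocked clients retrying. The graph is finite and connected, and at any node that is not an exit all incident links can be used. We obtain the following results. (a) Up to a polynomial factor, the probability of finding at least $m$ clients is $(1+\theta)^{-m}$, where $\theta$ is the value of a maximum-flow problem in which the *repair rates* serve as capacities. (b) If no two of the node sets that attain the minimum cut are disjoint, the probability of finding exactly $m$ clients is asymptotic to $Cm^{\kappa}(\log m)^{\ell}(1+\theta)^{-m}$, with formulas for $\kappa$ and $\ell$. This condition holds for generic repair rates, and for all networks with a single source. (c) The decay rate is also identified when links fail in blocks and blocked clients may be lost.

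## 1. Introduction

In a network of infinite-server queues on a static graph, the stationary population is Poisson distributed, so that large backlogs are extremely rare. This changes when links can fail, because clients then pile up behind them. Mandjes, Starreveld and Bekker [15] introduced such a model, and derived its moments and a diffusion limit. For a two-node tandem in which blocked clients retry, they found that the upstream queue is a Poisson variable plus an independent mixture of negative binomial variables. Its tail is therefore a power times a geometric term.

The objective of this paper is to find out what this negative binomial term turns into on a general graph. Which links cause a large backlog, and how do they determine the geometric rate and the power?

Informally, the model is as follows. Clients arrive at node $i$ at rate $\lambda_i$, and each of them moves from $i$ to $j$ at rate $\mu_{ij}$ while the link $\{i,j\}$ is up. Nodes from which the network can be left are called *exits*. The links evolve independently, link $e$ being repaired at rate $a_e$ and failing at rate $b_e$. We assume that the graph is connected, that some non-exit node has external arrivals, and that at a non-exit node all incident links can be used.

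For a set of nodes $S$, let $\lambda(S)$ be its total arrival rate, $\partial S$ the set of links with exactly one endpoint in $S$, and $a(\partial S)$ the sum of their repair rates. Define

$$\theta:=\min\Big\{\frac{a(\partial S)}{\lambda(S)}:\ S\text{ contains no exit},\ \lambda(S)>0\Big\},\tag{1}$$

and call the minimizers *bottlenecks*. By the max-flow min-cut theorem [8], $\theta$ is the largest multiple of the arrival rates that can be routed to the exits when link $e$ has capacity $a_e$.

∘ In the first part of the paper we show that the tail of the population decays as $(1+\theta)^{-m}$, up to a polynomial factor. The values of the service rates and failure rates thus play no role in the decay rate. The population of a subset of the nodes has the same decay rate if and only if that subset contains a bottleneck.

∘ In the second part we assume that no two bottlenecks are disjoint, and prove that

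$$\mathbb P(\text{the network contains }m\text{ clients})\sim C\,m^{\kappa}(\log m)^{\ell}(1+\theta)^{-m}.\tag{2}$$

If there is just one bottleneck $S$, then $\ell=0$ and $\kappa$ equals

$$\gamma(S):=\sum_{e=\{i,j\}\in\partial S,\ i\in S}\frac{a_e}{a(\partial S)}\,\frac{b_e}{\mu_{ij}}\;\mathbb E\Big[\frac1{Y_i}\Big].\tag{3}$$

Here $Y_i$ is the stationary probability, given the history of the links, that a client confined to $S$ is at node $i$. With several bottlenecks, $\kappa$ and $\ell$ follow from a recursion. On a line this already produces a phase transition, with logarithmic factors at the critical point.

Formula (3) can be interpreted as follows. While $r$ clients are trapped in $S$, link $e$ comes up at rate $a_e$. With probability about $b_e/(\mu_{ij}rY_i)$ it fails again before anyone has crossed it. These harmless repairs add up to a harmonic series in $r$, and hence to a power of $m$.

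The decomposition of a single infinite-server queue with service interruptions goes back to Baykal-Gürsoy and Xiao [1]. It is also well known that infinite-server systems in a random environment have mixed Poisson distributions; see [6], and for networks [5, 16]. Rare events have been studied in regimes in which the arrival rates are scaled to infinity [2, 3], whereas here all parameters are fixed. For unreliable infinite-server networks, [7, 15] provide transform equations and moments, and [15] mentions rare-event analysis as a direction for further work. Exact asymptotics for some unreliable single-server systems can be found in [14]. We are not aware of earlier work that identifies the decay rate or the prefactor for the present model on a general graph.

There are also relations with two other areas. The Poisson parameter in our model is a perpetuity driven by non-commuting random matrices. For scalar perpetuities, light tails were studied in [9], and tails of gamma type in [4]. In addition, our dual process is a consensus system. Our estimate (5) is a version of a result of Hendrickx and Tsitsiklis [10, Thm. 1(b)], and the first inequality in (6) is a continuous-time relative of a bound of Lorenz [13]. We prove the forms that we need.

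Section 2 contains the model. The decay rate is derived in Section 3 and the exact asymptotics in Section 4. Section 5 treats blocks of links and lost clients, Section 6 gives examples, and Section 7 lists what remains open.

## 2. Model description

Let $(V,E)$ be a finite connected graph with $n$ nodes. Clients arrive at node $i$ according to a Poisson process of rate $\lambda_i\ge0$. A client at $i$ leaves the network at rate $\mu_{i0}\ge 0$, and attempts to jump to a neighbor $j$ at rate $\mu_{ij}\ge0$. The attempt succeeds if the link $\{i,j\}$ is up; otherwise the client stays at $i$.

The state $X_e(t)\in\{0,1\}$ of link $e$ jumps from $0$ (down) to $1$ (up) at rate $a_e>0$, and back at rate $b_e>0$. All these mechanisms are independent. This is the model of [15] with one link per block and no losses.

For a vector indexed by nodes or links, an argument that is a set denotes summation over that set. We write $\mathbf 1_U$ for the indicator vector of $U$, with $\mathbf 1:=\mathbf 1_V$ and $\mathbf 1_i:=\mathbf 1_{\{i\}}$. The set of exits is $W:=\{i:\mu_{i0}>0\}$. Our standing assumption is

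**(A)** $W\neq\emptyset$, $\lambda(V\setminus W)>0$, and $\mu_{ij}>0$ whenever $\{i,j\}\in E$ and $i\notin W$.

No reversibility of the routing is required. The object of interest is $M(U)$, the stationary number of clients in $U\subseteq V$.

The function $\sigma(S):=a(\partial S)-\theta\lambda(S)$ is nonnegative on subsets of $V\setminus W$, and its zeros are the empty set and the bottlenecks. This has three consequences.

∘ As $\sigma$ is submodular, a union of bottlenecks is a bottleneck. A set that contains a bottleneck therefore contains a largest one.

∘ As $\sigma$ is additive over connected components, each component of a bottleneck is a bottleneck.

∘ If $S$ is a bottleneck, each component of $V\setminus S$ contains an exit. Otherwise adding that component to $S$ would make $\sigma$ negative.

In Section 4 we assume in addition

**(B)** No two bottlenecks are disjoint.

Under (B) all bottlenecks are connected.

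**Remark 1.** Condition (B) holds if only one node has external arrivals. It also holds if the bottleneck is unique. Distinct subsets of $V\setminus W$ have distinct boundaries, so this is the case for all vectors of repair rates outside a finite union of hyperplanes. ◇

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3. Decay rate

In this section we express $M(U)$ in terms of a dual process, derive deterministic estimates for it, and convert these into exponential moments. Only (A) is assumed.

### 3.1. Dual process

For a link configuration $x$ and a column vector $v$, put

$$(A(x)v)_i:=\sum_{j}\mu_{ij}x_{ij}(v_j-v_i)-\mu_{i0}v_i .$$

Let $X(\cdot)$ be stationary on $\mathbb R$. Given $X(\cdot)$, the clients move independently, with substochastic transition matrices $\Phi(s,t)$ generated by $A(X(\cdot))$. By Poisson marking, the stationary queue lengths are then conditionally independent and Poisson, with means

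$$\Lambda(t):=\int_{-\infty}^t\lambda\,\Phi(s,t)\,ds,\qquad\text{so that}\qquad \Lambda'=\lambda+\Lambda A(X).$$

During a unit interval in which all links are up, any client leaves with probability at least $c$. Hence $\Lambda:=\Lambda(0)$ has finite moments of all orders. We also write $X:=X(0)$.

Under $\mathbb P_{x,v}$, let $X(0)=x$ and define

$$v'(t)=A(X(t))\,v(t),\quad v(0)=v,\qquad I_t:=\theta\int_0^t\lambda v(s)\,ds.\tag{4}$$

This flow is linear, preserves order, and maps $[0,1]^n$ into itself. The function $t\mapsto\Phi(-t,0)v$ solves (4) for the time-reversed link process, and $X(\cdot)$ is reversible. Therefore *the law of $\theta\Lambda v$ given $X=x$ is the law of $I_\infty$ under $\mathbb P_{x,v}$.*

### 3.2. Deterministic estimates

For $e=\{i,j\}$ write $|\nabla_ev|:=|v_i-v_j|$, and define

$$D(x,v):=\sum_{e}x_e|\nabla_ev|+\sum_{i\in W}v_i .$$

Note that $\|A(x)v\|_\infty\le C\,D(x,v)$ for $v\ge0$. We claim that there are constants $C_0<\infty$ and $\delta_0\in(0,1)$ such that, for every piecewise constant link path $x(\cdot)$, every $v(0)\in[0,1]^n$, every node $i$ and every neighbor $j$ of $i$,

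$$\int_0^\infty D(x(t),v(t))\,dt\le C_0,\tag{5}$$

$$1-v_i(t)\ge\delta_0\,(1-v_i(0)),\qquad 1-v_i(t)\ge\delta_0\int_0^t x_{ij}(s)\,(v_i(s)-v_j(s))^+\,ds.\tag{6}$$

To prove this we use the voter model representation of linear averaging (cf. [12]). Let $\zeta(t)\in\{0,1\}^V$ be the Markov chain in which node $i$ copies the value of $j$ at rate $\mu_{ij}x_{ij}(t)$ and is set to $0$ at rate $\mu_{i0}$. If $\mathbb E\zeta(0)=v(0)$, then $\mathbb E\zeta(t)=v(t)$.

Let $\rho_+$ and $\rho_-$ be the total rates of flips $0\to1$ and $1\to0$. Clearly $\rho_+\le C\,D(x,\zeta)$. Each nonzero term of $D(x,\zeta)$ belongs to a node with value $1$ that is an exit, or that is joined by a link that is up to a node with value $0$. By (A) such a node flips at rate at least $c$, so $\rho_-\ge c\,D(x,\zeta)$. Hence $\rho_-\ge q(\rho_++\rho_-)$ for some $q\in(0,1)$.

At most $n$ downward flips can occur in a row, and the zero state is absorbing. So from any state and any time, with probability at least $q^n$ no upward flip ever occurs, and on that event there are at most $n$ flips. By the strong Markov property, the expected total number of flips is at most $N_0:=(n+1)q^{-n}$. This expectation is at least $c\int\mathbb E D(x(t),\zeta(t))\,dt$, and (5) follows from the convexity of $D(x,\cdot)$.

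Next, let $p$ be the probability that $\zeta_i(s)=0$ for some $s\le t$. By the strong Markov property, $1-v_i(t)\ge q^np$. The first part of (6) follows from $p\ge1-v_i(0)$. For the second part, the expected number of downward flips of $i$ in $[0,t]$ is at most $(1+N_0)p$, and at least

$$c\int_0^tx_{ij}(s)\,\mathbb P(\zeta_i(s)=1,\zeta_j(s)=0)\,ds\ \ge\ c\int_0^tx_{ij}(s)\,(v_i(s)-v_j(s))^+ds .$$

This proves (6). The argument did not use $W\neq\emptyset$, so it applies to networks without exits as well.

### 3.3. Exponential moments

Let $\varepsilon\in(0,1)$, and let $g_e(t)$, $e\in E$, be adapted, uniformly Lipschitz processes with values in $[0,1-\varepsilon]$. Put $\Psi(t):=\prod_e(1-X_e(t)g_e(t))$ and

$$\chi:=\sum_e\Big(-a_eg_e+X_e\Big(a_eg_e+\frac{b_eg_e-g_e'}{1-g_e}\Big)\Big).$$

The drift of $\Psi$ is $\chi\Psi$, so $\Psi(t)\exp(-\int_0^t\chi\,ds)$ is a martingale. Since $\varepsilon^{|E|}\le\Psi\le1$, we obtain, for any constant $J$,

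$$\sum_e\int_0^\infty X_e\,\frac{g_e+|g_e'|}{1-g_e}\,dt\le J\ \text{ a.s.}\quad\Longrightarrow\quad \mathbb E\exp\Big(\int_0^\infty\sum_ea_eg_e\,dt\Big)\le\varepsilon^{-|E|}e^{CJ}.\tag{7}$$

The definition of $\theta$ enters through the level sets of $v\in[0,1]^n$. For $s\ge\max_{i\in W}v_i$ the set $\{v>s\}$ contains no exit, so that $\theta\lambda(\{v>s\})\le a(\partial\{v>s\})$. Integration over $s\in[0,1]$ gives

$$\theta\lambda v\le\sum_ea_e|\nabla_ev|+\theta\lambda(V)\sum_{i\in W}v_i.\tag{8}$$

We apply (7) with $g_e(t):=(1-\varepsilon)|\nabla_ev(t)|$. Then $X_e(g_e+|g_e'|)\le C\,D(X(t),v(t))\le C$. By (5), the times at which $|\nabla_ev|\le\frac12$ contribute at most $C$ to $J$.

For the remaining times, write $e=\{i,j\}$, and let $s(t)$ be the amount of time in $[0,t]$ during which $X_e=1$ and $v_i-v_j>\frac12$. By (5), $s(\infty)\le2C_0$. By (6), at these times

$$1-g_e(t)\ge\max\{\varepsilon,1-v_i(t)\}\ge\max\{\varepsilon,\delta_0s(t)/2\}.$$

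They therefore contribute at most $C\int_0^{2C_0}ds/\max\{\varepsilon,\delta_0s/2\}$. The same holds with $i$ and $j$ interchanged, so we can take $J=C(1+\log(1/\varepsilon))$. Combining (5), (7) and (8), there is a constant $K$ such that

$$\mathbb E_{x,v}\,e^{(1-\varepsilon)I_\infty}\le C\varepsilon^{-K}\qquad\text{for all }x,\ v\in[0,1]^n,\ \varepsilon\in(0,1).\tag{9}$$

### 3.4. Behavior away from the bottlenecks

We now improve (9) for as long as $v(t)$ stays away from the indicators of bottlenecks. With a view to Section 4, we include a second solution $z(t)\in[0,1]^n$ of the differential equation in (4), driven by the same links. If no second solution is mentioned, we take $z=0$.

Call a compact set $\mathcal K\subset[0,1]^n\times[0,1]^n$ *subcritical* if every $(v,z)\in\mathcal K$ has the following two properties: $v\ne0$; and if $v=\mathbf 1_S$ for a bottleneck $S$, then $|\nabla_ez|>0$ for some $e\notin\partial S$. We claim that for such a set there are $\delta\in(0,1)$ and $C$ with

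$$\mathbb E\,e^{(1+\delta)I_\tau+\delta\tau}\le C\tag{10}$$

for every initial state and every stopping time $\tau$ such that $(v(t),z(t))\in\mathcal K$ for $t<\tau$.

For $L>1$, set

$$g_e:=(1-L^{-1})\min\{1,L(|\nabla_ev|+|\nabla_ez|)\},\qquad G_L(v,z):=\sum_ea_eg_e+L\sum_{i\in W}v_i-\theta\lambda v .$$

The functions $G_L$ are continuous and increase with $L$. We check that their limit is positive on $\mathcal K$. This is clear if $v$ does not vanish on $W$. If it does, then by (8)

$$\lim_{L\to\infty}\sum_ea_eg_e=a(\{e:|\nabla_ev|+|\nabla_ez|>0\})\ge\sum_ea_e|\nabla_ev|\ge\theta\lambda v .$$

Equality throughout forces $|\nabla_ev|\in\{0,1\}$ for all $e$. As the graph is connected, $v=\mathbf 1_S$ for some nonempty $S\subseteq V\setminus W$. Equality then also forces $S$ to be a bottleneck and $|\nabla_ez|=0$ for $e\notin\partial S$, which we excluded.

By compactness, $G_L\ge c$ on $\mathcal K$ for some $L$. By (5), applied to $v(\cdot)$ and $z(\cdot)$, the hypothesis of (7) holds with $\varepsilon=1/L$ and $J=CL^2$. Using (5) once more for the term $L\sum_{i\in W}v_i$, we find $\mathbb E e^{I_\tau+c\tau}\le C$. Since $I_\tau\le\theta\lambda(V)\tau$, this proves (10).

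For $v\in[0,1]^n$, let $S[v]$ be the largest bottleneck contained in $\{i:v_i=1\}$, and let $S[v]:=\emptyset$ if there is none. If $S[v]=\emptyset$, the set

$$\{\tilde v\in[0,1]^n:\ \tilde v\le\mathbf 1-\delta_0(\mathbf 1-v),\ \max_i\tilde v_i\ge\tfrac12\}$$

is subcritical. By (6), $v(t)$ lies in it until the first time $\tau$ at which $v(\tau)\le\frac12\mathbf 1$. Applying (10) before $\tau$, and (9) to the vector $2v(\tau)$ after $\tau$, gives

$$\mathbb E_{x,v}\,e^{(1+\delta)I_\infty}<\infty\quad\text{for some }\delta>0,\qquad\text{if }S[v]=\emptyset.\tag{11}$$

It remains to translate these bounds. We have $\mathbb E(1+s)^{M(U)}=\mathbb Ee^{s\Lambda(U)}$ for $s\ge0$. Markov's inequality, combined with (9) for $\varepsilon=1/(m+1)$ or with (11), thus gives upper bounds on $\mathbb P(M(U)\ge m)$.

For a lower bound, let $S\subseteq U$ be a bottleneck. Given that all of $\partial S$ is down, this has been so for an exponential time with parameter $a(\partial S)$. All clients that arrived in $S$ during that time are still there, and with probability $(1+\theta)^{-m}$ there are at least $m$ of them. We have proved the following result.

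**Proposition 1.** *Assume (A), and let $U\subseteq V$. If $U$ contains a bottleneck, in particular if $U=V$, then*

$$c\,(1+\theta)^{-m}\le\mathbb P(M(U)\ge m)\le C\,m^K(1+\theta)^{-m},\qquad m\ge1.$$

*If $U$ contains no bottleneck, then $\mathbb P(M(U)\ge m)\le C(1+\theta')^{-m}$ for some $\theta'>\theta$.*

## 4. Exact asymptotics

In this section we assume (A) and (B), and prove (2). We first determine the growth of the factorial moments by induction over the bottlenecks, and then pass to probabilities. A sequence is called *negligible* if it is $O(r^{-p})$ for every $p$.

∘ *A confined client, and the exponents.* Let $S$ be a bottleneck. Let $A^S(x)$ and $\Phi^S(s,t)$ be the generator and the transition matrices of a client that moves in $S$, with the links of $\partial S$ removed.

As $S$ is connected, all entries of $\Phi^S(t,t+1)$ are at least $c$ when all links inside $S$ are up during $[t,t+1]$. Hence the expected maximal distance between two rows of $\Phi^S(s,t)$ is at most $Ce^{-c(t-s)}$, whatever $X(s)$ is. In particular, as $s\to-\infty$ the rows of $\Phi^S(s,0)$ converge to a common probability vector $Y$.

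The first part of (6), applied to the network on $S$ and the vector $\mathbf 1_S-\mathbf 1_i$, gives $\Phi^S(s,0)_{ii}\ge c$. Thus $Y_i\ge c$, and (3) defines a number $\gamma(S)\in(0,\infty)$.

Consider functions $\psi(x,y)$ that are $C^1$ in $y$, where $x$ is a configuration with $\partial S$ down and $y$ is a probability vector on $S$. Write $\|\cdot\|$ for the $C^1$ norm. With $Q^S$ the generator of the links outside $\partial S$, put

$$\mathcal L\psi:=(yA^S(x))\cdot\nabla_y\psi+Q^S\psi .$$

For $\varphi\in C^1[0,1]$ and $i\in S$, there is a $\psi$ with

$$\mathcal L\psi(x,y)=\varphi(y_i)-\mathbb E\varphi(Y_i),\qquad\|\psi\|\le C\|\varphi\|.\tag{12}$$

Indeed, take the usual solution of the Poisson equation,

$$\psi(x,y):=-\int_0^\infty\Big(\mathbb E_x\varphi\big((y\Phi^S(0,t))_i\big)-\mathbb E\varphi(Y_i)\Big)dt .$$

By the bound on the rows, the derivative of the integrand along the simplex is at most $C\|\varphi\|e^{-ct}$. The same bound holds for the integrand itself. To see this, replace $y\Phi^S(0,t)$ by a row of $\Phi^S(t/2,t)$, and replace the law of $X(t/2)$ by the stationary law.

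We now define $(\kappa(S),\ell(S))$ recursively. If $S$ is a minimal bottleneck, this pair is $(\gamma(S),0)$. Otherwise, let $(\kappa',\ell')$ be the lexicographically largest pair among the bottlenecks properly contained in $S$, and set

$$(\kappa(S),\ell(S)):=\begin{cases}(\gamma(S),\,0)&\text{if }\gamma(S)>\kappa'+1,\\ (\gamma(S),\,\ell'+1)&\text{if }\gamma(S)=\kappa'+1,\\ (\kappa'+1,\,\ell')&\text{if }\gamma(S)<\kappa'+1.\end{cases}\tag{13}$$

∘ *Set-up of the induction.* Define

$$H_r(x,v):=\frac1{r!}\,\mathbb E\big[(\theta\Lambda v)^r\mid X=x\big]=\frac1{r!}\,\mathbb E_{x,v}I_\infty^{\,r}.$$

As a function of $v\ge0$, this is nondecreasing, convex and homogeneous of degree $r$. By (9), $H_r(x,v)\le C(1+r)^K$ on $[0,1]^n$. For a finite stopping time $\tau$, the strong Markov property gives

$$H_r(x,v)=\sum_{k=0}^r\mathbb E_{x,v}\Big[\frac{I_\tau^{\,k}}{k!}\,H_{r-k}(X(\tau),v(\tau))\Big].\tag{14}$$

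For a bottleneck $S$, let $\Gamma$ be the set of links of $\partial S$ that are up in $X$, and put

$$w_r:=\frac{(\theta\Lambda(S))^r}{r!},\qquad d_r:=\mathbb E[w_r;\Gamma=\emptyset].$$

We prove the following two claims by induction on $|S|$.

**(I)** $d_r\sim C\,r^{\kappa(S)}(\log r)^{\ell(S)}$ for some $C\in(0,\infty)$.

**(II)** If $S[v]=S$, then $H_r(x,v)/d_r$ has a finite limit for every $x$. This limit is positive if $v=\mathbf 1_S$ and $\partial S$ is down in $x$.

Fix $S$, and assume both claims for all bottlenecks properly contained in $S$. Put $f_r:=r^{\kappa'}(\log r)^{\ell'}$, or $f_r:=r^{-2}$ if $S$ is minimal. By (11), $H_r(x,v)$ decays exponentially when $S[v]=\emptyset$. Together with the induction hypothesis, this yields

$$H_r(x,v)/f_r\ \text{ has a finite limit whenever }S[v]\subsetneq S.\tag{15}$$

∘ *Contribution of the smaller bottlenecks.* Put $t_r:=r^{-0.9}$. Let $e=\{i,j\}\in\partial S$ with $i\in S$, and let $x_e=1$. We show that

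$$H_r(x,\mathbf 1_S-t_r\mathbf 1_i)/f_r\ \text{ has a finite limit.}\tag{16}$$

Let $v(\cdot)$ and $z(\cdot)$ be the solutions started at $\mathbf 1_S$ and $\mathbf 1_i$. Put $\eta:=\delta_0/3$, and let $\tau$ be the first time at which $\min_Sv\le1-\eta$ or $\min_Sz\ge\eta$. This time does not depend on $r$.

By (6), $v(t)\le1-\delta_0$ outside $S$. By (6) applied to the solution $v-z$, also $z_i(t)\ge v_i(t)-1+\delta_0$. So before $\tau$ the pair $(v,z)$ lies in the compact set given by

$$v\ge1-\eta\text{ on }S,\qquad v\le1-\delta_0\text{ outside }S,\qquad z_i\ge2\eta,\qquad\min_Sz\le\eta .$$

In this set $v$ can be an indicator only if $v=\mathbf 1_S$, and $z$ is not constant on the connected set $S$. The set is therefore subcritical, and (10) applies.

Use (14) at time $\tau$ for the solution $v-t_rz$. Its integral up to $\tau$ increases to $I_\tau$ as $r\to\infty$. The terms with $k>r/2$ have a negligible sum, because $\mathbb EI_\tau^k/k!$ decays exponentially. As $\mathbb Ee^{I_\tau}<\infty$, it suffices to show that the ratios

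$$H_{r-k}\big(X(\tau),v(\tau)-t_rz(\tau)\big)/f_r,\qquad k\le r/2,$$

are bounded by a constant for large $r$, and converge almost surely for each $k$.

If $\min_Sz(\tau)\ge\eta$, then $v(\tau)-t_rz(\tau)\le(1-\eta t_r)\mathbf 1$. The numerator is then at most $C(1-\eta t_r)^{r/2}r^K$, which is negligible.

Otherwise $\tau>0$, and $v(\tau)\le(1-\eta)\mathbf 1+\eta\mathbf 1_{S\setminus\{p\}}$ for some $p\in S$. Boundedness follows from (15), applied to these finitely many vectors. Also by (15), the ratios converge if the term $t_rz(\tau)$ is omitted. It remains to check that this term does not matter.

In the original time direction, $z_l(\tau)$ is the probability that a client at node $l$ at time $-\tau$ is at $i$ at time $0$, and $v_l(\tau)$ is the probability that it is in $S$. Link $e$ is up just before time $0$. So if $z_l(\tau)>0$, the client can also end at $j$, whence $v_l(\tau)<1$. Consequently, for a small random $t_0>0$, the vector $v(\tau)+t_0z(\tau)$ lies in $[0,1]^n$ and has the same coordinates equal to $1$ as $v(\tau)$. By convexity and (15),

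$$0\le H_{r-k}(X(\tau),v(\tau))-H_{r-k}(X(\tau),v(\tau)-t_rz(\tau))\le\frac{t_r}{t_0}H_{r-k}(X(\tau),v(\tau)+t_0z(\tau))=o(f_r).$$

This proves (16).

∘ *Balance equations.* Write $\alpha:=a(\partial S)=\theta\lambda(S)$, $Z:=\Lambda(S)$ and $y:=(\Lambda_i/Z)_{i\in S}$. For $e=\{i,j\}\in\partial S$ with $i\in S$, abbreviate $\mu_e:=\mu_{ij}>0$, $y_e:=y_i$ and $Y_e:=Y_i$. Put

$$u_r(F):=\mathbb E[w_r;\Gamma=F],\qquad u_r:=\mathbb E[w_r;\Gamma\neq\emptyset].$$

As $(X(\cdot),\Lambda(\cdot))$ is stationary and has finite moments, the drift of any function $w_r\psi(X,y)$, with $\psi$ of class $C^1$ in $y$, has mean zero. On $\{\Gamma=\emptyset\}$ we have $Z'=\lambda(S)$. The choice $\psi=1_{\{\Gamma=\emptyset\}}$ thus gives the exact relation

$$\alpha\,(d_r-d_{r-1})=\sum_{e\in\partial S}b_e\,u_r(\{e\}).\tag{17}$$

In particular $d_r$ is nondecreasing, and $d_r\ge d_0>0$.

For other choices of $\psi$ we may restrict attention to the event

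$$\mathcal A_r:=\{|\theta Z-r|\le r^{0.6},\ \Lambda(V\setminus S)\le r^{0.1}\}.$$

To see this, note that the drift is bounded by $C\|\psi\|(1+\Lambda(V))(w_{r-1}+w_r)$. With $P_r(s):=e^{-s}s^r/r!$, we have

$$(w_{r-1}+w_r)\,e^{-(1-1/r)\theta\Lambda(V)}=\big(P_{r-1}(\theta Z)+P_r(\theta Z)\big)\,e^{\theta Z/r}\,e^{-(1-1/r)\theta\Lambda(V\setminus S)}.$$

By Stirling's formula, the right-hand side multiplied by $1+\Lambda(V)$ is negligible, uniformly outside $\mathcal A_r$. By (9) with $\varepsilon=1/r$, the complement of $\mathcal A_r$ therefore contributes only $\|\psi\|$ times a negligible amount.

On $\mathcal A_r\cap\{\Gamma=\emptyset\}$ the time derivatives satisfy

$$w_r'/w_r=r\lambda(S)/Z=\alpha+O(r^{-0.4}),\qquad y'=yA^S(X)+O(1/r).$$

Take $\psi$ equal to zero when $\Gamma\ne\emptyset$. The term $\alpha$ cancels against the rate at which $\{\Gamma=\emptyset\}$ is left, and the jumps into this set contribute $O(\|\psi\|u_r)$. Hence

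$$\mathbb E[w_r\,\mathcal L\psi(X,y);\Gamma=\emptyset]=O\big(\|\psi\|\,(r^{-0.4}d_r+u_r)\big).\tag{18}$$

On $\mathcal A_r\cap\{\Gamma=F\}$, with $F\neq\emptyset$, we have instead

$$w_r'/w_r=-r\sum_{e'\in F}\mu_{e'}y_{e'}+O(r^{0.1}),\qquad y'=O(1).$$

We use the following smooth substitute for $1/s$:

$$\varphi_r(s):=\frac{1-(1-t_rs)^r}{s}=t_r\sum_{k=0}^{r-1}(1-t_rs)^k .$$

On $[0,1]$ it satisfies $0\le\varphi_r\le r^{0.1}$ and $|\varphi_r'|\le r^{0.2}$. For $e\in F$, take $\psi=\varphi_r(y_e)1_{\{\Gamma=F\}}$ and divide the balance equation by $r$. This gives

$$\mathbb E\Big[w_r\varphi_r(y_e)\sum_{e'\in F}\mu_{e'}y_{e'};\Gamma=F\Big]=1_{\{F=\{e\}\}}\frac{a_e}{r}\,\mathbb E[w_r\varphi_r(y_e);\Gamma=\emptyset]+O(r^{-0.8}u_r)+o(f_r).\tag{19}$$

∘ *A recursion for $d_r$.* Let $i$ be the endpoint of $e$ in $S$. By the definition of $\varphi_r$,

$$\mathbb E[w_r\varphi_r(y_e)\,y_e;\Gamma=F]=u_r(F)-\mathbb E[H_r(X,\mathbf 1_S-t_r\mathbf 1_i);\Gamma=F].$$

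By (16), the last expectation divided by $f_r$ converges. We denote the limit by $\omega_e\ge0$ when $F=\{e\}$.

Dropping the terms $e'\neq e$ in (19) now gives $u_r(F)\le C(f_r+r^{-0.9}d_r+r^{-0.8}u_r)$. After summing over $F$, the last term can be moved to the left, so that

$$u_r=O(f_r+r^{-0.9}d_r).\tag{20}$$

Since $Y_e\ge c$, the difference $\mathbb E\varphi_r(Y_e)-\mathbb E[1/Y_e]$ is negligible. Inserting the solution of (12) for $\varphi=\varphi_r$ into (18) therefore yields

$$\mathbb E[w_r\varphi_r(y_e);\Gamma=\emptyset]=\mathbb E[1/Y_e]\,d_r+O(r^{-0.2}d_r+r^{0.2}u_r).$$

We substitute this into (19) with $F=\{e\}$, and use (20):

$$u_r(\{e\})=\Big(\frac{a_e\,\mathbb E[1/Y_e]}{\mu_e\,r}+O(r^{-1.2})\Big)d_r+(\omega_e+o(1))f_r .$$

With $\omega:=\alpha^{-1}\sum_{e\in\partial S}b_e\omega_e$, relation (17) becomes

$$d_r-d_{r-1}=\Big(\frac{\gamma(S)}r+O(r^{-1.2})\Big)d_r+(\omega+o(1))f_r.\tag{21}$$

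If $S$ is minimal, the last term can be absorbed in $O(r^{-1.2})d_r$.

If $S$ is not minimal, then $\omega>0$. To see this, let $S'\subsetneq S$ be a bottleneck with exponents $(\kappa',\ell')$. A node of $S\setminus S'$ is joined to an exit by a path that avoids $S'$. This path leaves $S$ through a link $e\notin\partial S'$, whose endpoint $i$ in $S$ is not in $S'$. If $x$ is the configuration in which only $e$ is up, then by (I) and (II) for $S'$, for large $r$,

$$H_r(x,\mathbf 1_S-t_r\mathbf 1_i)\ge H_r(x,\mathbf 1_{S'})\ge cf_r .$$

Hence $\omega_e>0$.

For $r$ larger than some $r_0$, (21) thus reads $(1-\varepsilon_r)d_r=d_{r-1}+s_r$. Here $\varepsilon_r=\gamma(S)/r+O(r^{-1.2})$ lies in $(0,1)$, and either $s_r\equiv0$ or $0<s_r\sim\omega f_r$. The solution is

$$d_r=\Pi_r\Big(d_{r_0}+\sum_{k=r_0+1}^r\frac{s_k}{\Pi_{k-1}}\Big),\qquad\Pi_r:=\prod_{k=r_0+1}^r(1-\varepsilon_k)^{-1}\sim Cr^{\gamma(S)}.$$

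If $S$ is not minimal, the summands are asymptotic to $Ck^{\kappa'-\gamma(S)}(\log k)^{\ell'}$. Summing them gives the three cases of (13). This proves (I).

It follows that $f_r=o(d_r)$, and by (20) that $u_r=o(d_r)$. Now apply (18) to functions $\psi$ of $x$ only. It shows that the probability vector $(\mathbb E[w_r;X=x]/d_r)_x$, indexed by the configurations with $\partial S$ down, is asymptotically annihilated by the irreducible generator $Q^S$. This vector therefore converges to the stationary law of $Q^S$, which means that

$$\frac{H_r(x,\mathbf 1_S)}{d_r}\to\frac{1_{\{\partial S\text{ is down in }x\}}}{\mathbb P(\Gamma=\emptyset)}.\tag{22}$$

∘ *Other initial vectors.* To complete the proof of (II), fix $v$ with $S[v]=S$, and put $v^\circ:=\frac12(\mathbf 1+\mathbf 1_S)$. Let $\mathcal R$ be the closure of the set of vectors that can be reached from $v$ or $v^\circ$ along some link path. This set is compact and invariant under (4). By (6), $S[\tilde v]\subseteq S$ for all $\tilde v\in\mathcal R$.

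Let $B_r$ be the maximum of $H_k(x,\tilde v)$ over $k\le r$, all $x$, and $\tilde v\in\mathcal R$. Write $|\tilde v|_{\rm out}:=\max_{i\notin S}\tilde v_i$. If $s:=2|\tilde v|_{\rm out}\le1$, then $\tilde v\le(1-s)\mathbf 1_S+sv^\circ$. By convexity,

$$H_k(x,\tilde v)\le H_k(x,\mathbf 1_S)+2|\tilde v|_{\rm out}B_r,\qquad k\le r,\ \tilde v\in\mathcal R;\tag{23}$$

for $s>1$ this inequality is trivial.

Let $\mathcal E_T$ be the event that $v(T)=1$ on $S$. By (6), on this event $v(t)=1$ on $S$ for all $t\le T$. We claim that, for all $x$ and $\tilde v\in\mathcal R$,

$$\Delta_T(x,\tilde v):=\mathbb E_{x,\tilde v}\big[e^{I_T}|v(T)|_{\rm out};\mathcal E_T\big]\to0\qquad\text{as }T\to\infty.\tag{24}$$

For $\eta\in(0,1)$, the vectors in $\mathcal R$ that equal $1$ on $S$ and satisfy $|\cdot|_{\rm out}\ge\eta$ form a subcritical set. Let $\tau$ be its exit time. By (10), the event $\{\tau\ge T\}$ contributes at most $Ce^{-\delta T}$ to $\Delta_T$.

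On $\mathcal E_T\cap\{\tau<T\}$ we have $|v(\tau)|_{\rm out}\le\eta$. By (6), all coordinates outside $S$ then remain below $1$, so $\partial S$ must be down throughout $[\tau,T)$. This has conditional probability at most $e^{-\alpha(T-\tau)}$, which cancels the contribution $\alpha(T-\tau)$ of $S$ to $I_T-I_\tau$. During this period the coordinates outside $S$ evolve as in the network with $S$ deleted, whose links are independent of those in $\partial S$. Let $\hat v(\cdot)$ be the solution for that network started at the all-ones vector. Then

$$\Delta_T\le Ce^{-\delta T}+\mathbb E\big[e^{I_\tau}h(T-\tau);\tau<T\big],\qquad h(s):=\max_x\mathbb E_x\Big[\|\hat v(s)\|_\infty\exp\Big(\eta\theta\lambda(V)\int_0^\infty\|\hat v(t)\|_\infty dt\Big)\Big].$$

Every component of $V\setminus S$ contains an exit. Hence $\|\hat v\|_\infty$ contracts by a fixed factor in each unit interval in which all links of the reduced network are up. For small $\eta$ the function $h$ is thus bounded and tends to $0$. Dominated convergence proves (24).

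Next we show that $B_r=O(d_r)$. Suppose not. As $d_r$ is nondecreasing, there is then a sequence of indices $r$ along which $B_r/d_r\to\infty$ and $B_r=H_r(x,v^r)$, with $x$ fixed and $v^r\in\mathcal R$ converging to some $v^*$. Apply (14) to $H_r(x,v^r)$ at a fixed time $T$, using the same link path for all $r$, and divide by $B_r$. The ratios $H_{r-k}(X(T),v^r(T))/B_r$ are at most $1$. There are two cases.

- If $v^*(T)$ is not identically $1$ on $S$, then (15) applies to the vector $\frac12(\mathbf 1+v^*(T))$. This vector eventually dominates $v^r(T)$, so the ratios tend to $0$.
- If $v^*(T)=1$ on $S$, then by (22) and (23) the upper limit of each ratio is at most $2|v^*(T)|_{\rm out}$.

The integrals up to time $T$ are bounded by $\theta\lambda(V)T$, so the reverse Fatou lemma gives $1\le2\Delta_T(x,v^*)$ for every $T$. This contradicts (24).

Finally, apply (14) to $H_r(x,v)$ at time $T$, and divide by $d_r$. The ratios $H_{r-k}(X(T),v(T))/d_r$ are now known to be bounded. Outside $\mathcal E_T$ they tend to $0$, by (15). On $\mathcal E_T$ they exceed $H_{r-k}(X(T),\mathbf 1_S)/d_r$ by an amount between $0$ and $C|v(T)|_{\rm out}$, by (23), and the latter ratio converges by (22) and (I). The upper and lower limits of $H_r(x,v)/d_r$ therefore differ by at most $C\Delta_T(x,v)$. Letting $T\to\infty$ proves (II), and completes the induction.

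∘ *From moments to probabilities.* Let $U$ contain a bottleneck, and let $S$ be the largest one in $U$. By (I), (II) and $\Lambda(U)\ge\Lambda(S)$, the measure $\nu(ds):=e^s\,\mathbb P(\theta\Lambda(U)\in ds)$ satisfies

$$\int P_r\,d\nu=\frac{\mathbb E(\theta\Lambda(U))^r}{r!}\sim g(r),\qquad g(r):=C\,r^{\kappa(S)}(\log r)^{\ell(S)},$$

for some $C\in(0,\infty)$. With $\beta_0:=(1+\theta)/\theta$, the quantity that we need is

$$(1+\theta)^m\,\mathbb P(M(U)=m)=\int P_m(\beta_0s)\,\nu(ds).$$

The step from the first integral to the second is a Tauberian argument of Wiener–Beurling type (cf. [11]), which we give in full.

For large real $N$, let $\nu_N$ be the image of $\nu/(\sqrt N g(N))$ under $s\mapsto\xi=(s-N)/\sqrt N$. By Chebyshev's inequality, $\sum_{r:|r-s|\le2\sqrt s}P_r(s)\ge\frac34$ for all $s\ge0$. Hence

$$\nu([s,s'])\le\frac43\sum_{s-2\sqrt{s'}\le r\le s'+2\sqrt{s'}}\int P_r\,d\nu .$$

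It follows that $\nu_N([k,k+1])\le C(1+|k|)^{\kappa(S)+2}$ for all integers $k$, uniformly in $N$. In particular, the measures $\nu_N$ are vaguely relatively compact.

Let $\beta>0$, $\xi_0\in\mathbb R$ and $m=\beta(N+\xi_0\sqrt N)+O(1)$. By Stirling's formula, locally uniformly in $\xi$,

$$\sqrt N\,P_m\big(\beta(N+\xi\sqrt N)\big)\to(2\pi\beta)^{-1/2}e^{-\beta(\xi-\xi_0)^2/2}.$$

The left-hand side is log-concave in $\xi$, and is therefore at most $Ce^{-|\xi|}$ for large $N$. So we may pass to the limit in its integral against $\nu_N$, along any sequence on which $\nu_N$ converges vaguely to some $\nu_\infty$.

The choice $\beta=1$ gives $\int e^{-(\xi-\xi_0)^2/2}\,\nu_\infty(d\xi)=\sqrt{2\pi}$ for every $\xi_0$. By uniqueness of the two-sided Laplace transform of $e^{-\xi^2/2}\nu_\infty(d\xi)$, the measure $\nu_\infty$ is Lebesgue measure. The choice $\beta=\beta_0$, $\xi_0=0$, $N=m/\beta_0$ then gives

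$$\int P_m(\beta_0s)\,\nu(ds)\sim\beta_0^{-1}\,g(m/\beta_0).$$

We have arrived at the main result.

**Proposition 2.** *Assume (A) and (B). Let $U\subseteq V$ contain a bottleneck (for instance $U=V$), and let $S$ be the largest bottleneck in $U$. Then there is a constant $C_U\in(0,\infty)$ such that, as $m\to\infty$,*

$$\mathbb P(M(U)=m)\sim C_U\,m^{\kappa(S)}(\log m)^{\ell(S)}\,(1+\theta)^{-m},$$

*with $\theta$ given by (1), and $\kappa(S)$ and $\ell(S)$ given by (3) and (13). If the bottleneck is unique, then $\kappa(S)=\gamma(S)$ and $\ell(S)=0$.*

**Remark 2.** Suppose that the routing inside $S$ is reversible, that is, $\varpi_i\mu_{ij}=\varpi_j\mu_{ji}$ for some positive weights $(\varpi_i)_{i\in S}$. This is automatic if $S$ induces a tree. Then $\varpi A^S(x)=0$ for all $x$, so that $Y=\varpi/\varpi(S)$ is deterministic, and

$$\gamma(S)=\frac{\varpi(S)}{a(\partial S)}\sum_{e=\{i,j\}\in\partial S,\ i\in S}\frac{a_eb_e}{\varpi_i\,\mu_{ij}}.\qquad ◇$$

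## 5. Extensions, ramifications

We first extend the decay rate to the failure and loss mechanisms of [15]. We then show that the routing condition in (A) cannot be dropped.

### 5.1. Blocks of links, and lost clients

Let the links be partitioned into independent blocks. All links of block $k$ share one state $X_k$, with repair rate $a_k$ and failure rate $b_k$. A client that attempts to jump from $i$ to $j$ over a link that is down is lost with probability $f_{ij}$.

For $S\subseteq V\setminus W$, let $\mathcal D(S)$ be the set of blocks that meet $\partial S$. Let $\mathcal U(S)$ be the set of blocks that contain a link $\{i,j\}$ with $i\in S$ and $f_{ij}>0$. No client can leave $S$ while $\mathcal D(S)$ is down and $\mathcal U(S)$ is up. Call $S$ *sealable* if these two sets of blocks are disjoint, and define

$$\hat\theta:=\min\Big\{\frac{a(\mathcal D(S))+b(\mathcal U(S))}{\lambda(S)}:\ S\text{ sealable},\ \lambda(S)>0\Big\}.$$

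The lower bound $\mathbb P(M(V)\ge m)\ge c(1+\hat\theta)^{-m}$ follows as in Section 3.4.

For the upper bound, subtract $\sum_j\mu_{ij}f_{ij}(1-x_{ij})v_i$ from $(A(x)v)_i$. Add to $D(x,v)$ the terms $(1-x_{ij})v_i$ for all $(i,j)$ with $\mu_{ij}f_{ij}>0$. The voter model acquires matching downward flips, so (5) remains valid.

Let $g_k^-(v)$ be $1-\varepsilon$ times the Lebesgue measure of the levels $s\in[0,1]$ for which $\{v>s\}$ is sealable and $k\in\mathcal D(\{v>s\})$. Define $g_k^+(v)$ in the same way with $\mathcal U$. These functions are Lipschitz in $v$.

We have $D(x,v)=\int_0^1D(x,\mathbf 1_{\{v>s\}})\,ds$. Moreover, $D(x,\mathbf 1_S)\ge1$ unless $S$ is sealable, $\mathcal D(S)$ is down and $\mathcal U(S)$ is up. It follows that

$$x_kg_k^-+(1-x_k)g_k^+\le D,\qquad(1-\varepsilon)\hat\theta\lambda v\le\sum_k(a_kg_k^-+b_kg_k^+)+CD .$$

By the first inequality, the drift of $\Psi:=\prod_k(1-X_kg_k^--(1-X_k)g_k^+)$, divided by $\Psi$, is at most $-\sum_k(a_kg_k^-+b_kg_k^+)+CD/\varepsilon$. The martingale argument of Section 3.3, the second inequality and (5) now give $\mathbb E\exp((1-\varepsilon)\hat\theta\Lambda(V))<\infty$ for every $\varepsilon\in(0,1)$. Markov's inequality completes the proof of the following result.

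**Proposition 3.** *Consider the model with blocks and losses. Assume (A), and that some sealable set $S$ has $\lambda(S)>0$. Then*

$$\lim_{m\to\infty}\frac1m\log\mathbb P(M(V)\ge m)=-\log(1+\hat\theta).$$

### 5.2. One-way links

Consider the line on the nodes $1,2,3$, with exits $1$ and $3$, with $\lambda_1,\lambda_2,\mu_{12},\mu_{23}>0$, and with $\mu_{21}=0$. While $\{1,2\}$ is up and $\{2,3\}$ is down, node $2$ loses no clients. If this has lasted for a time $T$, then $\Lambda_2\ge\bar\lambda T-C$, where

$$\bar\lambda:=\lambda_2+\frac{\lambda_1\mu_{12}}{\mu_{12}+\mu_{10}}.$$

Hence $\mathbb E(1+s)^{M(V)}=\infty$ for $s=(a_{23}+b_{12})/\bar\lambda$. This value stays bounded as $\lambda_2\downarrow0$, whereas (1) gives $\theta=(a_{12}+a_{23})/\lambda_2\to\infty$. So Proposition 1 can fail without (A).

## 6. Examples

We return to the model of Section 2. In Sections 6.2 and 6.3, node $n$ is the only exit, all links have rates $a$ and $b$, and $\mu_{ij}=\mu$ for all neighbors $i,j$. With $\beta:=b/\mu$, Remark 2 then gives $\gamma(S)=\beta|S|$.

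### 6.1. Two-node tandem

In the tandem of [15, Section 6.2], clients arrive at node $1$ at rate $\lambda$ and move to the exit node $2$ at rate $\mu_1$. The only bottleneck is $\{1\}$, with $\theta=a/\lambda$ and $\gamma=b/\mu_1$. Both the upstream queue and the total population thus have probabilities asymptotic to a constant times

$$m^{b/\mu_1}\Big(\frac{\lambda}{\lambda+a}\Big)^m .$$

For the upstream queue this agrees with the explicit law in [15], whose dominant negative binomial component has shape parameter $b/\mu_1+1$.

### 6.2. Fully connected and ring-shaped networks

Let $n\ge3$, and let clients arrive at rate $\lambda$ at every node. On the complete graph $|\partial S|=|S|(n-|S|)$, and on the ring $|\partial S|\ge2$. In both cases the unique bottleneck is $V\setminus\{n\}$, so that

$$\mathbb P(M(V)=m)\sim C\,m^{(n-1)\beta}(1+\theta)^{-m},\qquad\theta_{\rm complete}=\frac a\lambda,\qquad\theta_{\rm ring}=\frac{2a}{(n-1)\lambda}.$$

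By Proposition 1, every individual queue in these networks has an exponentially lighter tail than the total population.

### 6.3. Line with a single source

Consider the line on the nodes $1,\dots,n$, with arrivals at rate $\lambda$ at node $1$ only. The bottlenecks are the sets $\{1,\dots,k\}$ with $1\le k<n$, and $\theta=a/\lambda$. Recursion (13) gives

$$\mathbb P(M(V)=m)\sim C\Big(\frac{\lambda}{\lambda+a}\Big)^m\times\begin{cases}m^{\,\beta+n-2}&\text{if }b<\mu,\\ m^{\,n-1}(\log m)^{n-2}&\text{if }b=\mu,\\ m^{\,(n-1)\beta}&\text{if }b>\mu.\end{cases}$$

For $n\ge3$ there is thus a phase transition at the point where the failure rate equals the jump rate.

## 7. Concluding remarks

Under (A), the decay rate of the stationary population is given by a minimum cut with respect to the repair rates. Under (A) and (B), the polynomial and logarithmic corrections follow from (3) and (13).

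Several questions remain open. (i) When two bottlenecks are disjoint, we have only the bounds of Proposition 1. The recursion of Section 4 would then have to track the populations of the components separately. (ii) Proposition 2 establishes the existence of the constant $C_U$, but gives no closed form. (iii) For a set of nodes that contains no bottleneck, we have shown that the decay is strictly faster, but we have not identified its rate.
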